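\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{How many visits can sequential regression tolerate?\\ Minimax rates for imputing longitudinal outcomes after dropout}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
Sequential regression imputes outcomes after dropout using a separate model at every visit, and it is not known how many visits can be handled before information must be shared between them. In this article, we answer this question when the dropout probabilities and outcome regressions are H\"older functions, of orders $\alpha$ and $\beta$, of a $d$-dimensional summary of the patient's history. The summary may have any distribution, and the functions at different visits may be unrelated. Let $a=\alpha/d$ and $b=\beta/d$. With $n$ patients and $n^\gamma$ visits, the minimax error for the mean endpoint, in the worst case over fixed positivity constants, has exponent
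\[
\max\left[0,\ \min\left\{\tfrac12,\ a+b-\gamma,\ 1-\gamma/\min(a,1)\right\}\right].
\]
Root-$n$ inference is therefore possible for $\gamma$ below $\min(a+b-1/2,\,a/2,\,1/2)$ and impossible above it. The last term of the exponent is a failure of double robustness: no amount of outcome smoothness removes it. The upper bound is attained by a non-iterative conditional mean imputation procedure that treats dropouts one at a time. Its error depends on the visits only through the sum of the H\"older norms of the dropout probabilities. If this sum is bounded and $a+b>1/2$, the procedure is efficient with any number of visits. We also obtain jackknife confidence intervals, including for the jump to reference and copy increments in reference estimands.
\end{abstract}

\section{Introduction}
Reference-based imputation is widely used when patients in a clinical trial discontinue treatment and their later outcomes are missing \cite{Carpenter}. It can be implemented by conditional mean imputation (CMI), with the jackknife for inference \cite{Wolbers}. Yiu \cite{Yiu} proposed to replace the joint imputation model in CMI by a sequence of linear regressions, one for each visit, in the spirit of \cite{Aalen}. He observed that this could become unreliable when visits are numerous, because nothing is shared between the regressions. He also asked for extensions to other outcome types and to incompletely observed time-varying covariates. These questions point to a more basic one. If we assume neither a parametric form nor any relationship between the models at different visits, how many visits can \emph{any} method tolerate?

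Existing theory does not answer this. With a single opportunity to drop out, root-$n$ estimation requires $\alpha+\beta\ge d/2$ \cite{Robins09}. This threshold is attained by higher order influence functions when the covariate density is bounded above and below \cite{Liu}. Doubly robust estimators are available for a fixed number of visits \cite{Bang,Luedtke} and in continuous time \cite{Rytgaard,Ying}, under conditions on the convergence rates of the nuisance estimators. In reinforcement learning, a correct model for the value function together with good coverage is known to be insufficient over long horizons \cite{Foster,Jia}. Those lower bounds use hidden states that are essentially never seen twice, and they do not describe the effect of smoothness. To our knowledge, no minimax rate is known for this problem when the number of visits grows with the sample size.

In this article, we find the exponent of that rate and construct an estimator that attains it. The estimator combines two earlier ideas. One is to pass the weight of a censored patient to patients still at risk \cite{Efron,Malani}. The other is to fit the two nuisance functions on disjoint sets of patients, so that their approximation errors multiply \cite{Newey,McClean}. When dropouts are processed one at a time, the dropout hazard enters linearly and the product of errors appears exactly, as the drift of a martingale decomposition. For the lower bound, we build on the hidden states of \cite{Foster,Jia}. The new step is a branching trial in which the signal stays invisible even when a patient shares several hidden states with other patients. This is what makes the bounds meet.

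Sections 2 and 3 give the setting and assumptions, and Section 4 states the results. Sections 5 and 6 describe and justify the estimator. Section 7 covers inference and reference-based estimands. Section 8 proves the lower bound, and Section 9 discusses what remains open.

\section{Setting}
Until Section 7 we consider one treatment arm with $n\ge3$ independent and identically distributed patients, and visits $j=0,\ldots,M$. Let $T\in\{0,\ldots,M\}$ be the last visit before the patient discontinues or withdraws. We call the patient a dropout if $T<M$. Let $H_j$ be everything recorded up to visit $j$, which is available when $j\le T$. It may contain outcomes and covariates of any type, together with indicators of which of them were missed. The endpoint $Y\in[-1,1]$ is part of $H_M$. Define
\[
p_j=P(T=j\mid H_j,T\ge j),\qquad V_M=Y,\qquad V_j=E[V_{j+1}\mid H_j,T>j]\quad(j<M).
\]
Thus $p_j$ is the dropout probability and $V_j$ is the ideal conditional mean imputation at visit $j$. Our target is $\theta=E[V_0]$. Set $V_j=V_T$ for $j>T$, and let
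\[
W_j=\frac{\one(T\ge j)}{\prod_{l<j}(1-p_l)},\qquad \psi=V_0+\sum_{j=1}^M W_j(V_j-V_{j-1}).
\]
Then $\psi-\theta$ is the efficient influence function for $\theta$ in the model that assumes only missingness at random \cite{RRZ,Bang}. We use the word \emph{efficient} in this sense. A subscript $i$ indicates the $i$th patient.

For $s>0$ and a function $f$ on $[0,1]^d$, let $\|f\|_{s}$ be the usual H\"older norm. This is the maximum of the suprema of the absolute values of the partial derivatives of orders $0,\ldots,\lceil s\rceil-1$ and the H\"older seminorms, with exponent $s+1-\lceil s\rceil$, of those of the highest order. Distances $|x-y|$ are in the maximum norm.

\section{Assumptions}
Fix $\alpha,\beta>0$, $d\ge1$, $\delta\in(0,1)$ and $L\ge2$.

\begin{assumption}[Missing at random]
The endpoint $Y^*$ that would be recorded without dropout equals $Y$ when $T=M$, and $E[Y^*\mid H_j,T\ge j]=E[Y^*\mid H_j,T>j]$ for $j<M$.
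\end{assumption}
Backward induction then gives $\theta=E[Y^*]$. This interpretation is the only use of Assumption 1.

\begin{assumption}[Positivity]
For each $j<M$, $\prod_{l\le j}(1-p_l)\ge\delta$ almost surely on $\{T\ge j\}$.
\end{assumption}
In words, every trajectory has probability at least $\delta$ of being followed to the end. In particular, $W_j\le1/\delta$.

\begin{assumption}[Smooth outcome regressions]
For each $j<M$ there is an observed summary $S_j\in[0,1]^d$ of $H_j$ such that $V_j=g_j(S_j)$ on $\{T\ge j\}$, where $\|g_j\|_\beta\le L$.
\end{assumption}
The summary might consist of the baseline value and a few recent measurements. We do not require it to be Markov or to have a density. This matters with frequent visits, when consecutive measurements can be almost collinear.

\begin{assumption}[Smooth dropout probabilities]
For each $j<M$, $p_j=f_j(S_j)$ on $\{T\ge j\}$, where $\|f_j\|_\alpha\le L_j\le L$. Moreover, for all possible values $x,y$ of $S_j$,
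\begin{equation}\label{flat}
f_j(x)\le L\{f_j(y)+L_j|x-y|^\alpha\}.
\end{equation}
\end{assumption}
Condition \eqref{flat} holds automatically when $\alpha\le1$. For larger $\alpha$ it requires $f_j$ to be flat where it is near zero, as in \cite{Ray}. Throughout, we write
\[
a=\alpha/d,\qquad b=\beta/d,\qquad \bar a=\min(a,1),\qquad m=\max\Big(1,\sum_{j<M}L_j\Big).
\]
We think of $m$ as the \emph{effective number of visits}. It can be of order $M$, for instance when each visit carries an appreciable risk of dropout for the few patients who have just progressed. It can also be bounded. Suppose that $\operatorname{logit}p_j=c_j+h_j(S_j)$, with $\|h_j\|_\alpha$ and $\sum_je^{c_j}$ bounded. Then Assumptions 2 and 4 hold with $m$ bounded, however large $M$ is and however the functions $h_j$ vary between visits.

\section{Main results}
Below, $C$ denotes a constant that may change from line to line. It depends only on $\alpha,\beta,d,\delta,L$ and the polynomial degree used by the estimator. In particular, it never depends on $n$, $M$ or $m$. We write $\|X\|_{L^2}=(E[X^2])^{1/2}$.

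\begin{theorem}\label{upper}
Under Assumptions 2--4, the estimator $\hat\theta$ of Section 5 satisfies
\[
\Big\|\hat\theta-\frac1n\sum_{i=1}^n\psi_i\Big\|_{L^2}\le C\big\{(n\log n)^{-1/2}+(\log n)^C\epsilon_n\big\},
\qquad \epsilon_n=\frac{m}{n^{a+b}}+\frac{m^{1/\bar a}}{n}.
\]
Also $E[\psi]=\theta$ and $E[\psi^4]\le C$.
\end{theorem}

If $m$ is bounded and $a+b>1/2$, then $\hat\theta$ is efficient uniformly over all $M$. Nothing needs to be shared between visits, even when there are far more visits than patients.

The next theorem shows that both terms of $\epsilon_n$ are needed. For $\gamma\ge0$, let $R_n(\gamma,\delta)$ be the minimax root mean squared error for $\theta$ over all laws that satisfy Assumptions 2--4 with $M=\lceil n^\gamma\rceil$ and every $L_j=1$. Define
\[
\rho(\gamma)=\max\big[0,\ \min\{1/2,\ a+b-\gamma,\ 1-\gamma/\bar a\}\big].
\]

\begin{theorem}\label{minimax}
\begin{enumerate}[(i)]
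\item For every $\delta\in(0,1)$, $R_n(\gamma,\delta)\le n^{-\rho(\gamma)+o(1)}$.
\item For every $\varepsilon>0$ there is $\delta_0>0$ such that, for each $\delta\le\delta_0$, $R_n(\gamma,\delta)\ge n^{-\rho(\gamma)-\varepsilon}$ for all large $n$. If $\gamma\le a$ and $\rho(\gamma)=\min(1/2,a+b-\gamma)$, we may take $\delta_0=1/4$.
\end{enumerate}
\end{theorem}

The positivity constant in (ii) does not depend on $n$. The two theorems identify the critical number of visits as $n^{\gamma^*}$, where
\[
\gamma^*=\min\{a+b-1/2,\ a/2,\ 1/2\}.
\]
For $\gamma<\gamma^*$, efficient root-$n$ estimation is possible at every level of positivity. For $\gamma>\gamma^*$, there is a level of positivity at which every estimator is polynomially slower.

Double robustness suggests that smoothness of one nuisance function can replace smoothness of the other. With many visits this is false. Once $b\ge(1-a)/2$, further outcome smoothness does not increase $\gamma^*$. For example, with a two-dimensional summary and Lipschitz dropout probabilities, the limit is $n^{1/4}$ visits for every $\beta\ge1/2$. At $n^{1/2}$ visits, no positive exponent is valid for all $\delta$.

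\section{Proposed estimator}
Choose an integer $\ell\ge\lceil\max(\alpha,\beta)\rceil-1$, and set $K=\lceil(\log n)^4\rceil$ and $\tau=\log n$. Nothing else about the model needs to be known.

\subsection{Two disjoint sets of regression donors}
Consider at most $n$ patients with summaries $x_i\in[0,1]^d$. Let $\phi(x)\in\mathbb R^q$ be the vector of monomials of degree at most $\ell$. A \emph{panel} of a nonempty set of patients is a subset whose vectors $\phi(x_i)$ form a basis of the span of all the vectors in the set, and which has the largest volume among such bases. Ties are broken by patient number. By Cramer's rule, each vector in the set is a combination of the panel vectors with coefficients in $[-1,1]$; this is the barycentric spanner property \cite{Awerbuch}. The coefficients are the prediction weights of a polynomial regression fitted to the panel.

Start with the cube $[0,1]^d$ and all the patients. Remove a panel, then a panel of the remaining patients, and so on, until $2K$ panels have been removed or nobody is left. We say that the removed patients are \emph{kept} by the cube. Partition the cube into its $2^d$ dyadic children, and repeat the procedure in each child with the remaining patients that lie in it. Every cube that receives patients keeps at least one, so the procedure ends.

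Suppose patient $i$ is kept by a child of the cube $\mathcal C$. Then $\mathcal C$ has $2K$ panels, and each of them provides prediction weights for $x_i$. Let row $i$ of a matrix $A$ be the average of these weights over the first $K$ panels. Let row $i$ of $B$ be the average over the other $K$ panels, and let $r_i$ be the side length of $\mathcal C$. If $i$ is kept by $[0,1]^d$, set both rows to zero and $r_i=1$.

\subsection{Sequential updating}
Give the patients independent uniform variables $U_i\in(0,1)$, independent of the data. Process the dropouts in increasing order of $T_i+U_i$, so that dropouts at the same visit are taken in random order. Initially all patients belong to a \emph{pool} and have weight $w_i=1$. When the turn of a dropout $k$ comes, skip it if it is no longer in the pool. Otherwise, do the following.
\begin{enumerate}
\item Construct $A$ and $B$ from the summaries $S_{i,T_k}$ of the current pool, which includes $k$.
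\item With $e_k$ the $k$th unit vector, update the weights of the pool by
\begin{equation}\label{update}
w\leftarrow w-(I-B)^\top\operatorname{diag}(w)(I-A)e_k.
\end{equation}
This sets $w_k$ to zero, by Lemma~\ref{donors}(a) below. Remove $k$ from the pool.
\item \emph{Retire} every patient with $|w_i|>\tau$: set the weight to zero and remove the patient from the pool.
\end{enumerate}
The estimator is $\hat\theta=n^{-1}\sum_iw_iY_i$, where the sum is over the final pool.

Transposing \eqref{update} shows that $\hat\theta$ is the mean of an imputed data set. Start from $y_i=Y_i$ in the final pool and run through the steps in reverse. A retired patient enters with $y_i=0$. At the dropout of $k$, make the simultaneous replacements
\[
y_k\leftarrow(By)_k,\qquad y_i\leftarrow y_i+A_{ik}\{y_i-(By)_i\}\quad(i\ne k).
\]
The first is CMI by local polynomial regression. The second adjusts the residuals of nearby patients. The number of operations is polynomial in $n$ and does not depend on $M$, because visits without dropouts are skipped.

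\section{Justification for the proposed estimator}
We first record the properties of the donors, which hold for every configuration of summaries.

\begin{lemma}\label{donors}
\begin{enumerate}[(a)]
\item $A_{ii}=B_{ii}=0$ and $A_{ik}B_{ik}=0$ for all $i,k$.
\item The entries of $A$ and $B$ are at most $1/K$ in absolute value. Their absolute row and column sums are at most $C$.
\item If $A_{ik}\ne0$ or $B_{ik}\ne0$, then $|x_i-x_k|\le r_i\le r_k$.
\item For $s\in\{\alpha,\beta\}$, the vector with entries $f(x_i)$ satisfies $|\{(I-A)f\}_i|+|\{(I-B)f\}_i|\le C\|f\|_sr_i^s$.
\item For $0<r\le1$, at most $CKr^{-d}$ patients have $r_i\ge r$. For any nonempty set $\mathcal I$ of patients and any $s>0$,
\[
\sum_{i\in\mathcal I}r_i^{sd}\le CK(\log n)|\mathcal I|^{1-\min(s,1)}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The panels are disjoint, and the donors of $i$ are kept by the parent of the cube that keeps $i$. This gives (a) and (c). Each donor belongs to one panel, so the entries are at most $1/K$ and the absolute row sums are at most $q$. A donor serves only patients kept by the children of its own cube. There are at most $2^{d+1}Kq$ of these, which proves (b).

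A nonzero row reproduces polynomials of degree at most $\ell$. Subtracting the Taylor polynomial of $f$ at $x_i$ and using (b) and (c) gives (d). For a zero row, (d) holds because $r_i=1$.

There are $2^{dl}$ cubes of side $2^{-l}$, and each keeps at most $2Kq$ patients. This gives the first part of (e). Hence the $l$th largest value of $r_i^d$ is at most $\min(1,CK/l)$. With $\bar s=\min(s,1)$ and $l\le|\mathcal I|$, its $s$th power is at most $(CK/l)^{\bar s}\le CK|\mathcal I|^{1-\bar s}/l$. Summing over $l$ completes the proof.
\end{proof}

We now view the algorithm in continuous time $t\in[0,M]$. Let $N_i(t)=\one(T_i<M,\ T_i+U_i\le t)$. Let $\mathcal G_t$ be generated by all the $N_i$ up to time $t$ and all the histories $H_{ij}$ with $j\le\min(t,T_i)$. For $t\in(j,j+1)$, a patient who is still at risk has dropout intensity
\[
\lambda_i(t)=\frac{p_{ij}}{1-(t-j)p_{ij}}.
\]
Almost surely, dropout times are distinct and are not integers. We have $\exp(\int_0^j\lambda_i)=W_{ij}$ when $T_i\ge j$. By Assumption 2, the integral of $\lambda_i$ over the time at risk is at most $\log(1/\delta)$. Given $\mathcal G_{j-}$, the increments $\Delta V_{ij}=V_{ij}-V_{i,j-1}$ are independent across patients and have mean zero.

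For $t\in(j,j+1)$, let $A$, $B$ and $r_i$ be constructed from the summaries $S_{ij}$ of the pool just before $t$. Let $w$ be the weights just before $t$, and $V$ the vector of the $V_{ij}$. All of these are predictable, and $|w_i|\le\tau$. Weights are zero outside the pool.

The maps $p\mapsto p/(1-up)$, for $0\le u\le1$, vanish at zero and extend from $[0,1-\delta]$ to smooth functions with uniformly bounded derivatives. By the chain rule, $\lambda_i(t)$ is therefore a function of $S_{ij}$ with $\alpha$-H\"older norm at most $CL_j$. Also $p_{ij}\le\lambda_i(t)\le p_{ij}/\delta$. Lemma~\ref{donors}(d) shows that the residuals $\chi=(I-A)\lambda$ and $\zeta=(I-B)V$ satisfy
\begin{equation}\label{resid}
|\chi_i|\le CL_jr_i^\alpha,\qquad|\zeta_i|\le Cr_i^\beta.
\end{equation}

Let $J_i(t)$ indicate that $i$ is in the pool just before $t$. The accumulated bound on the error in the hazard of patient $i$ is
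\[
\Gamma_i(t)=\int_0^tJ_i(s)L_{\lfloor s\rfloor}r_i(s)^\alpha\,ds,\qquad\Gamma_i=\Gamma_i(M).
\]
By Lemma~\ref{donors}(e), for every realization and every nonempty set $\mathcal I$,
\begin{equation}\label{budget}
\sum_{i\in\mathcal I}\Gamma_i\le CmK(\log n)|\mathcal I|^{1-\bar a}.
\end{equation}
The next lemma shows that a patient with small $\Gamma_i$ has nearly the correct inverse probability weight, whatever happens to the other patients.

\begin{lemma}\label{weights}
There is a constant $\kappa_0>0$ such that, for all large $n$, the following holds on an event $\mathcal E$ of probability at least $1-n^{-3}$. Every patient with $\Gamma_i\le\kappa_0$ is never retired and satisfies
\[
\max_{1\le j\le M}|w_i(j-)-W_{ij}|\le C\{\tau\Gamma_i+(\log n)^{-1/2}\}.
\]
Moreover, at most $(CmK\log n)^{1/\bar a}$ patients are retired.
\end{lemma}
\begin{proof}
Fix a patient $i$ in the pool. By \eqref{update}, the dropout of $k\ne i$ changes $w_i$ by
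\[
c_{ik}=w_iA_{ik}+B_{ki}w_k-\sum_lB_{li}w_lA_{lk}.
\]
Lemma~\ref{donors}(b) gives $|c_{ik}|\le C\tau/K$ and $\sum_{k\ne i}|c_{ik}|\le C\tau$. By part (c), $c_{ik}\ne0$ implies that the summaries of $i$ and $k$ are within distance $2r_i$. Condition \eqref{flat} then gives $\lambda_k\le C(\lambda_i+L_jr_i^\alpha)$.

Multiply the change in \eqref{update} by $\lambda_k$ and sum over all $k$ in the pool. The $i$th coordinate of the result is
\[
u_i=-\{(I-B)^\top\operatorname{diag}(w)\chi\}_i,
\]
and $|u_i|\le C\tau L_jr_i^\alpha$ by \eqref{resid} and Lemma~\ref{donors}(b),(c). The term $k=i$ contributes $-\lambda_iw_i$. Hence $\sum_{k\ne i}c_{ik}\lambda_k=\lambda_iw_i+u_i$.

Let $\tilde w_i$ be the weight of $i$, frozen when $i$ leaves the pool instead of being set to zero. It includes any jump that causes retirement. Then
\[
\tilde w_i(t)=1+\int_0^tJ_i(\lambda_i\tilde w_i+u_i)\,ds+Z_i(t),\qquad
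Z_i(t)=\sum_{k\ne i}\int_0^tJ_iJ_kc_{ik}\,(dN_k-\lambda_k\,ds).
\]
The martingale $Z_i$ has jumps at most $C\tau/K$. The bounds above show that its predictable variation satisfies
\[
\langle Z_i\rangle(t)\le C\frac{\tau^2}{K}\{\log(1/\delta)+\Gamma_i(t)\}.
\]
We use the exponential inequality for a martingale $Z$ with $Z(0)=0$ and jumps bounded by $c$ \cite{Geer}:
\[
P\{|Z(t)|\ge x\text{ and }\langle Z\rangle(t)\le v\text{ for some }t\}\le2\exp[-x^2/\{2(v+cx)\}].
\]
Take $v=C\tau^2/K\le C(\log n)^{-2}$ and $x=C_0(\log n)^{-1/2}$, with $C_0$ a large constant. A union bound gives an event $\mathcal E$ of the required probability on which $\sup_t|Z_i(t)|\le x$ for every $i$ with $\Gamma_i\le1$. For these patients, Gronwall's inequality gives
\[
\sup_t\Big|\tilde w_i(t)-\exp\Big(\int_0^tJ_i\lambda_i\,ds\Big)\Big|\le\delta^{-1}(C\tau\Gamma_i+x).
\]
Choose $\kappa_0\le1$ with $C\kappa_0/\delta\le1/2$. If $\Gamma_i\le\kappa_0$, then $|\tilde w_i|\le(1+x)/\delta+\tau/2\le\tau$ for large $n$, so $i$ is never retired. The bound on $w_i(j-)-W_{ij}$ follows, since both terms vanish after dropout.

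Finally, apply \eqref{budget} to $\mathcal I=\{i:\Gamma_i>\kappa_0\}$. This gives $\kappa_0|\mathcal I|^{\bar a}\le CmK\log n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
The variable $\psi$ is a transform of the martingale $V_j\in[-1,1]$ by predictable multipliers bounded by $1/\delta$. Thus $E[\psi]=\theta$, and $E[\psi^4]\le C$ by the $L^4$ inequality for martingale transforms \cite{Burkholder}. Since $|\hat\theta|\le\tau$, we may assume that $n$ is large.

Follow the sum $\sum_iw_iV_i$ from time $0$ to time $M$. It starts at $\sum_iV_{i0}$ and ends at $n\hat\theta$. At visit $j$ it changes by $\sum_iw_i(j-)\Delta V_{ij}$. At the dropout of $k$, the update \eqref{update} changes it by $-h_k$, where $h=(I-A)^\top\operatorname{diag}(w)\zeta$. The key identity is
\[
\sum_kh_k\lambda_k=\sum_iw_i\chi_i\zeta_i,
\]
with both sums over the pool. It yields $n\hat\theta-\sum_i\psi_i=E_1-E_2-E_3-E_4$, where
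\begin{align*}
E_1&=\sum_{i,j}\{w_i(j-)-W_{ij}\}\Delta V_{ij},&
E_2&=\sum_k\int_0^MJ_kh_k\,(dN_k-\lambda_k\,dt),\\
E_3&=\int_0^M\sum_iJ_iw_i\chi_i\zeta_i\,dt,&
E_4&=\sum_{i\text{ retired}}w_iV_i.
\end{align*}
In $E_4$, each term is evaluated just before the weight is set to zero.

By \eqref{resid} and Lemma~\ref{donors}(e),
\[
|E_3|\le C\tau mK(\log n)n^{1-\min(a+b,1)}\le C(\log n)^Cn\epsilon_n.
\]
A retired weight is at most $C\tau$ in absolute value. Lemma~\ref{weights} therefore gives $\|E_4\|_{L^2}\le C(\log n)^Cm^{1/\bar a}$.

For $E_1$, let $z_{ij}=\max_{1\le l\le j}\{w_i(l-)-W_{il}\}^2$ and $z_{i0}=0$. The variable $z_{ij}$ is $\mathcal G_{j-}$-measurable and increasing in $j$. The terms of $E_1$ are orthogonal, and $E[\sum_{j\ge l}(\Delta V_{ij})^2\mid\mathcal G_{l-}]\le1$. Summation by parts gives
\[
E[E_1^2]\le\sum_iE\Big[\sum_l(z_{il}-z_{i,l-1})\sum_{j\ge l}(\Delta V_{ij})^2\Big]\le\sum_iE[z_{iM}].
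\]
We always have $z_{iM}\le C\tau^2$. On $\mathcal E$, considering $\Gamma_i\le\kappa_0$ and $\Gamma_i>\kappa_0$ separately gives $z_{iM}\le C(\tau^2\Gamma_i+1/\log n)$. By \eqref{budget},
\begin{equation}\label{E1}
E[E_1^2]\le C\min\big\{\tau^2n,\ n/\log n+\tau^2mK(\log n)n^{1-\bar a}\big\}.
\end{equation}

For $E_2$, Lemma~\ref{donors}(b),(c) and \eqref{resid} give $|h_k|\le C\tau r_k^\beta$. Fix $r\in(0,1]$. For terms with $r_k\le r$, we use the bound on each patient's cumulative hazard. For terms with $r_k>r$, we use $\lambda_k\le L_j/\delta$ and Lemma~\ref{donors}(e). Thus
\begin{equation}\label{E2}
E[E_2^2]=E\int_0^M\sum_kJ_kh_k^2\lambda_k\,dt\le C\tau^2\min\{n,\ nr^{2\beta}+mKr^{-d}\}.
\end{equation}

If $m^{1/\bar a}\le n^{3/4}$, take $r=n^{-1/(8d)}$. Then \eqref{E1} and \eqref{E2} are both at most $Cn/\log n$. Otherwise, both are at most $C\tau^2n\le C(n\epsilon_n)^2$. Dividing the four bounds by $n$ proves the theorem.
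\end{proof}

Theorem~\ref{minimax}(i) follows, using the estimator $0$ when $\rho(\gamma)=0$.

\section{Inference}
Throughout this section, suppose that $\epsilon_n\le n^{-1/2-\varepsilon}$ for some fixed $\varepsilon>0$. The law of the data, $M$ and $m$ may all change with $n$. We use the grouped jackknife \cite{Shao}. Divide the patients into a fixed number $G\ge2$ of equal groups. Let $\hat\theta_{-g}$ be the estimate without group $g$, let $\bar\theta$ be the average of these estimates, and set
\[
SE^2=\frac{G-1}{G}\sum_{g=1}^G(\hat\theta_{-g}-\bar\theta)^2.
\]

\begin{corollary}\label{jack}
If $\operatorname{var}(\psi)$ is bounded away from zero, then $\{n/\operatorname{var}(\psi)\}^{1/2}(\hat\theta-\theta)$ converges in distribution to $N(0,1)$, and $(\hat\theta-\theta)/SE$ converges to Student's $t_{G-1}$.
\end{corollary}
\begin{proof}
By Theorem~\ref{upper}, each estimate equals the mean of $\psi_i$ over the patients it uses, up to $o_P(n^{-1/2})$. The group means of $\psi_i$ are independent, and they are asymptotically normal because $E[\psi^4]\le C$. With these means substituted for the estimates, the studentized ratio is exactly the one-sample $t$ statistic of the $G$ group means.
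\end{proof}

Now consider a control arm $z=0$ and an active arm $z=1$, each with $n$ patients. Let $\mu_j(z)$ and $\psi^{(j)}(z)$ be the versions of $\theta$ and $\psi$ in arm $z$ when the outcome at visit $j$ is the endpoint. Let $\pi_j=P(T=j)$ in the active arm, and $d_j=\mu_j(1)-\mu_j(0)$. The reference-based estimands of \cite{White}, without covariates, include
\[
\Delta=\sum_{j=0}^Mk_j\pi_jd_j,\qquad k_j\in[0,1]\text{ known},\quad k_M=1.
\]
Jump to reference has $k_j=0$ for $j<M$, and copy increments in reference has $k_j=1$. To estimate $\Delta$, split each arm into halves. Estimate $\pi_j$ by the proportions in the first half of the active arm, and estimate $d_j$ by applying Section 5 to the second halves. Exchange the halves, and let $\hat\Delta$ be the average of the two plug-in estimates.

\begin{corollary}
Suppose that Assumptions 2--4 hold in both arms, with common constants, for each endpoint with $k_j>0$. Then, up to $o_P(n^{-1/2})$, $\hat\Delta-\Delta$ is the centered mean of $k_Td_T+\sum_jk_j\pi_j\psi^{(j)}(1)$ in the active arm, minus the centered mean of $\sum_jk_j\pi_j\psi^{(j)}(0)$ in the control arm. If the sum of the variances of these two variables is bounded away from zero, the conclusions of Corollary~\ref{jack} hold for $\hat\Delta$, with groups formed within arms and with that sum in place of $\operatorname{var}(\psi)$.
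\end{corollary}
\begin{proof}
The error of one plug-in estimate is
\[
\sum_jk_j(\hat\pi_j-\pi_j)d_j+\sum_jk_j\pi_j(\hat d_j-d_j)+\sum_jk_j(\hat\pi_j-\pi_j)(\hat d_j-d_j).
\]
The first sum is already a centered mean. Since $\sum_jk_j\pi_j\le1$, Minkowski's inequality and Theorem~\ref{upper} linearize the second. Given the second halves, the third has mean zero and variance at most $(2/n)\sum_jk_j^2\pi_j(\hat d_j-d_j)^2$, whose expectation is $O(n^{-2})$. Averaging over the two splits gives the expansion. Its summands have bounded fourth moments, so the proof of Corollary~\ref{jack} applies.
\end{proof}

\section{Justification for the lower bound}
We use a standard principle \cite[Section 2.7]{Tsybakov}. Suppose two priors on the model give distributions of the data whose total variation distance tends to zero. Suppose also that they concentrate $\theta$ within $o(\omega_n)$ of two values a distance $\omega_n$ apart. Then the minimax root mean squared error is at least a constant times $\omega_n$.

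We also need a way to place finitely many states in $[0,1]^d$. Given $G$ groups of at most $k$ states, put each group on a grid in the middle of its own subcube, of side comparable to $G^{-1/d}$. The grid spacing is comparable to $(Gk)^{-1/d}$. Rescaled smooth functions with disjoint supports show that, for a small constant $c_0>0$, the following hold.
\begin{enumerate}[(P1)]
\item A function that is constant on groups and bounded by $c_0G^{-b}$ has an extension with $\beta$-H\"older norm at most $1/2$.
\item A function bounded by $c_0(Gk)^{-a}$ has an extension with $\alpha$-H\"older norm at most $1/2$. Moreover, $c_0(Gk)^{-a}\le|x-y|^\alpha$ for distinct states $x,y$.
\end{enumerate}

The bound of order $n^{-1/2}$ follows from estimating the mean of a binary endpoint with constant summaries and no dropout. The next two lemmas supply the other terms of $\rho(\gamma)$. When $\gamma>a$ we have $\rho(\gamma)=0$, which is covered by Lemma~\ref{cascade}. The lemmas therefore complete the proof of Theorem~\ref{minimax}(ii).

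\subsection{Errors that add across visits}
The first construction uses moment matching, as in lower bounds for problems with many categories or a rough design \cite{Wu,Zeng,Aronow}.

\begin{lemma}\label{static}
Suppose $\gamma\le a$, $a+b-\gamma<1/2$ and $\delta\le1/4$. Then $R_n(\gamma,\delta)\ge n^{-(a+b-\gamma)-o(1)}$.
\end{lemma}
\begin{proof}
Fix a small $\varepsilon>0$. Let $k=\lceil n^{1+\varepsilon}\rceil$, $D=\lceil2/\varepsilon\rceil$, $u=cMk^{-a}$ and $v=ck^{-b}$, where $c>0$ is small depending on $D$. Both $u$ and $v$ tend to zero. Independently for each of $k$ cells, draw $l\sim\operatorname{Binomial}(D,1/2)$ and a uniform sign $s$. Put $z=(l+1)/(D+1)$. The two priors set $s'=(-1)^ls$ and $s'=-(-1)^ls$, respectively.

Each patient draws a uniform cell, which is recorded. With probability $z$ the summary stays at a state belonging to that cell. Otherwise it stays at a common null state. At the null state, dropout has probability $1/2$ and $Y$ is a uniform sign. Given the cell, the other possibilities have probabilities
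\[
P(\text{own state, dropout})=z/2-us,\qquad P(\text{own state},\,Y=y)=(z/2+us+yvs')/2\quad(y=\pm1).
\]
Given dropout, $T$ is uniform on $\{0,\ldots,M-1\}$.

At the state of a cell, the total dropout probability is $\pi=1/2-us/z$, and $f_j=\pi/(M-j\pi)$. This differs by $O(u/M)$ from its value at the null state, which lies between $1/(2M)$ and $1/2$. The outcome regression is $vs'/(z/2+us)=O(v)$. For small $c$ and large $n$, Assumptions 2--4 follow from (P1) and (P2), applied with $k+1$ groups of one state. Condition \eqref{flat} holds because $f_j(x)\le2f_j(y)$.

The target $\theta$ is the average over cells of $zvs'/(z/2+us)$. Under the two priors its expectation is
\[
\mp4uv\,E\Big[\frac{(-1)^lz}{z^2-4u^2}\Big]=\mp2^{2-D}uv\{1+o(1)\},
\]
where we used $\sum_l(-1)^l\binom Dl/(l+1)=1/(D+1)$. Its standard deviation is $O(vk^{-1/2})$. This is $o(uv)$ for small $\varepsilon$, because $\gamma+1/2-a>0$.

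The likelihood of $N$ patients in a cell is a product of $N$ affine functions of $(z,s,s')$. After averaging over $s$, the priors differ only in terms that are odd in both $s$ and $s'$. Each such term is $(-1)^l$ times a polynomial in $l$ of degree at most $N-2$. It has expectation zero when $N\le D+1$. The two distributions of the data therefore agree unless some cell has at least $D+2$ patients. This has probability at most $k(n/k)^{D+2}\to0$. Hence $R_n$ is at least a constant times $uv\asymp n^{\gamma-(a+b)(1+\varepsilon)}$, and $\varepsilon$ is arbitrary.
\end{proof}

\subsection{Errors that propagate across visits}
The second construction is a trial with successive stages, each of which is survived by few patients. The conditional mean of the endpoint depends on the late stages much more strongly than their sample sizes suggest. Positivity is preserved because the patients who continue have rarely been exposed to any risk of dropout.

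\begin{lemma}\label{cascade}
Let $\kappa=\min(\gamma/\bar a,1)$, and suppose $\kappa>1/2$. For every $\varepsilon\in(0,1/10)$ there is $\delta_0>0$ such that, for $\delta\le\delta_0$, $R_n(\gamma,\delta)\ge n^{\kappa-1-3\varepsilon}$ for all large $n$.
\end{lemma}
\begin{proof}
Let $D=\lceil2/\varepsilon\rceil$, $k=\lceil n^{\kappa-\varepsilon}\rceil$ and $N=n^{\kappa-2\varepsilon}$. For a constant $\eta\in(0,1/8)$ to be chosen, let $Q=\lceil2\log n/\log\{1/(4\eta)\}\rceil$ be the number of stages. Put $G=(D+1)^Q+3$ and $y_0=c_0G^{-b}$.

\emph{Step 1: small random sets that look independent.}
Let $p=(p_1,\ldots,p_t)$ have positive entries with sum at most $1/4$. In this proof $p$ is an auxiliary vector, and $p_I=\prod_{l\in I}p_l$. Truncating the inclusion--exclusion formula, define for $I\subseteq\{1,\ldots,t\}$
\[
\mu_p(I)=\sum_{I'\supseteq I,\ |I'|\le D}(-1)^{|I'|-|I|}p_{I'}.
\]
This vanishes for $|I|>D$. For $|I|\le D$ it equals $p_I$ times an alternating sum of elementary symmetric polynomials. That sum starts at $1$, and each term is at most a quarter of the preceding one in absolute value. Together with M\"obius inversion, this gives
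\begin{equation}\label{bonf}
\tfrac34p_I\le\mu_p(I)\le p_I\quad(|I|\le D),\qquad\sum_{I\supseteq F}\mu_p(I)=p_F\quad(|F|\le D).
\end{equation}
So $\mu_p$ is a probability distribution on sets of size at most $D$, and any $D$ of its membership indicators are independent.

Let $p'=(p,1/4)$. Let $\nu$ be the law obtained from $\mu_p$ by independently including the element $t+1$ with probability $1/4$. By \eqref{bonf}, $\nu(I)\ge p'_I/2$ for $|I|\le D$, and $\sum_{I\supseteq F}\nu(I)=p'_F$ for $|F|\le D$.

For $e=0,\ldots,D$, put $s_e=(e+1)/\{2(D+1)\}$ and $\nu_e=\mu_{s_ep'}$. The entries of $s_ep'$ sum to at most $1/4$, and $\nu_e\le2\nu$. By polynomial interpolation, choose $c_e^*$ with $\sum_ec_e^*s_e^{\,l}=1$ for $l=0,\ldots,D$. The signed measure $\omega=\nu-\sum_ec^*_e\nu_e$ then satisfies $\sum_{I\supseteq F}\omega(I)=0$ whenever $|F|\le D$. Inclusion--exclusion gives
\begin{equation}\label{invisible}
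\sum_{I:\ I\cap F=F'}\omega(I)=0\qquad(F'\subseteq F,\ |F|\le D).
\end{equation}
Finally, set $\vartheta=1/\{4(D+1)\}$ and $C_D=2+4\sum_e|c_e^*|+\max_e|c_e^*|/\vartheta$. These do not depend on $\eta$.

\emph{Step 2: the trial.}
Each stage has $k$ cells. Under both priors, each cell is independently \emph{risky} with probability $1/(1+3\eta)$. Given these unknown types, a patient's trajectory is generated as follows.

The patient enters the first stage with probability $N/n$, and otherwise has $Y=0$. An entrant moves down a tree with $D+1$ branches at each node. Each node carries a vector $p$ and a value $x$. At the root, $p$ is empty. The root value is $0$ under the first prior and $y_0C_D^{-Q-1}$ under the second.

In each stage the patient draws a uniform cell, which is recorded. The patient survives the stage with probability $\eta$ if the cell is risky, and with probability one otherwise. Let $I$ be the set of stages so far in which the patient's cell was risky. With $\nu$, $\nu_e$ and $\omega$ constructed from the vector $p$ of the current node, a survivor does one of the following, and the result is recorded.
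\begin{itemize}
\item With probability $\vartheta\nu_e(I)/\nu(I)$, the patient moves to child $e$. This child has vector $s_ep'$ and value $c_e^*x/\vartheta$.
\item Otherwise the patient \emph{exits} and receives an endpoint $Y=\pm y_0$ with mean
\[
\frac{x\,\omega(I)}{\nu(I)-\vartheta\sum_e\nu_e(I)}.
\]
\end{itemize}
A patient who moves to a child after stage $Q$ receives $Y=\pm y_0$ with mean equal to the value of that child. Patients who have received their endpoint never drop out.

A patient who moves to a child has $|I|\le D$, so $\nu(I)>0$ at the next stage. The exit probability is at least $1/2$, and $|\omega|\le(1+2\sum_e|c_e^*|)\nu$. Our choice of root value therefore makes every prescribed mean at most $y_0$ in absolute value.

For each possible $I$, the expected next value of a survivor is
\[
\sum_e\vartheta\frac{\nu_e(I)}{\nu(I)}\frac{c_e^*x}{\vartheta}+x\frac{\omega(I)}{\nu(I)}=x.
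\]
By backward induction, $V_j$ equals the value of the current node, whatever the cell types are. Thus $\theta=0$ under the first prior, and $\theta=(N/n)y_0C_D^{-Q-1}$ under the second. No patient meets more than $D+1$ risky cells, so Assumption 2 holds with $\delta_0=\eta^{D+1}$.

\emph{Step 3: smoothness and the number of visits.}
Take $(k_1,k_2)=(1,k)$ if $a\le1$, and $(k_1,k_2)=(k,1)$ if $a>1$. Identify a cell with one of $k_1$ blocks of visits and one of $k_2$ locations. Each block has
\[
J=\big\lceil c_0^{-1}\log(1/\eta)\{G(k_2+1)\}^a\big\rceil
\]
visits. In a given stage, give each node a group of $k_2+1$ states, consisting of the locations and a waiting state. Add three groups for patients whose endpoint is already known to be $0$, $y_0$ or $-y_0$.

During the block of the patient's cell, the summary is the corresponding location in the group of the patient's node. At the other visits of the stage it is the waiting state. The dropout probability is $1-\eta^{1/J}\le\log(1/\eta)/J$ at the locations of risky cells during their blocks, and is zero elsewhere. By (P2), Assumption 4 holds with $L_j=1$. The function $g_j$ is constant on groups and bounded by $y_0$, so (P1) gives Assumption 3.

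Since $\bar a\kappa\le\gamma$, the number of visits used is
\[
Qk_1J=O(QG^an^{\gamma-\bar a\varepsilon}).
\]
Choose $\eta$ so small that $G^a\le n^{\bar a\varepsilon/2}$ and $G^bC_D^{Q+1}\le n^{\varepsilon/2}$ for large $n$. This is possible because $Q/\log n$ tends to a limit that vanishes as $\eta\to0$. The construction then fits within $M$ visits, and nothing happens at any remaining visits. The two values of $\theta$ differ by at least $c_0n^{\kappa-1-5\varepsilon/2}$.

\emph{Step 4: the priors cannot be distinguished.}
First consider one entrant, averaging over the cell types. Each stage is survived with probability $4\eta/(1+3\eta)$, independently of the past. Given survival, the new cell is risky with probability $1/4$. Induction along the tree now shows that, given arrival at a node with vector $p$, the set $I$ has law $\mu_p$. After survival of the next stage it has law $\nu$. Consequently, under the second prior,
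\[
E\big[Y\one\{\text{exit from this node with risky set }I\}\big]=\text{constant}\times\omega(I),
\]
where the constant does not depend on $I$. Under the first prior this expectation is zero.

Cell types at later stages are independent of the event in this display. By \eqref{invisible}, the expectation of $Y\one\{\text{exit from this node}\}$ thus remains zero after conditioning on the types of the patient's cells at any $D$ or fewer stages. The exit endpoint takes only two values, and the rest of the record is generated identically under the two priors. Hence, given any such set of types, the patient's record has the same law under both priors. The only exception is the endpoint of a patient who moves to a child after stage $Q$.

Now draw the cells of all entrants at all stages in advance. Call a cell \emph{shared} if at least two entrants draw it. Condition on who enters, on these draws, and on the types of the shared cells. The patients are then independent. If each entrant has at most $D$ shared cells, the preceding paragraph applies to all of them.

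With probability tending to one there are at most $2N$ entrants. Given this, the probability that some entrant has more than $D$ shared cells is at most
\[
2N\,(2QN/k)^{D+1}\le2n(2Q)^{D+1}n^{-2}\to0.
\]
The probability that anyone survives all $Q$ stages is at most $N(4\eta)^Q\le1/n$. The total variation distance therefore tends to zero, which completes the proof.
\end{proof}

\section{Discussion}
In this article, we determined how many visits can be tolerated when outcomes are imputed without a parametric model and without sharing information between visits. The answer depends on the dropout mechanism through $m$. When the risk of dropout is spread over the visits so that $m$ is bounded, the number of visits has no effect on first order accuracy. Under positivity alone, the limit is $n^{\gamma^*}$ visits. Beyond it, some further assumption is necessary, such as the shared parameters suggested in \cite{Yiu}.

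The proof of Lemma~\ref{cascade} also shows the cost of leaving dropout unrestricted. If Assumption 4 is removed, we can take $\kappa=1$ and $J=k_1=1$. Then $O(\log n)$ visits already force an error of $n^{-3\varepsilon}$, for any $\beta$. This special case is close in spirit to \cite{Jia}. It does not conflict with linear sequential regression, whose assumptions constrain every one-step transition and not only the regression of the endpoint.

Several limitations remain. The bounds match in their exponents, so we do not settle logarithmic factors or the boundary $\gamma=\gamma^*$. For the term $1-\gamma/\bar a$, they match only in the limit of small fixed $\delta$, and the exact exponent at a given $\delta$ is open. We assumed a bounded endpoint and, for $\alpha>1$, condition \eqref{flat}. Finally, $K$ and $\tau$ were chosen for the proof, and we have not studied the estimator numerically. Calibrating it for trials of ordinary size would be the next step towards using it in practice.

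\end{document}
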